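\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,algorithm,algorithmic,natbib}
\def\w{\mathbf{w}} \def\x{\mathbf{x}} \def\u{\mathbf{u}} \def\v{\mathbf{v}}
\def\h{\mathbf{h}} \def\R{\mathbb{R}} \def\E{\mathbb{E}}
\DeclareMathOperator{\Reg}{Regret}
\DeclareMathOperator{\Opt}{Opt}
\newtheorem{ass}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}

\title{Instance-Optimal Dual Adaptivity:\\ The Price of Not Knowing the Losses in Online Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A universal algorithm for online convex optimization comes with a list of favorable cases, such as exp-concave or strongly convex losses, that it exploits without being told which one holds. We show that no list is needed. Our benchmark is the minimax regret $\Opt(I)$ of a learner that receives the actual loss functions of an interval $I$ in advance, and does not know their order or when the game stops. For bounded convex losses in dimension $d$, we give one polynomial-time algorithm whose regret on every interval $I\subseteq[T]$ is $O(d\log T\cdot\Opt(I)+d^2\log^2T)$. In this sense it matches, all at once, every achievable regret bound that ignores the order of the losses and does not grow when losses are removed. We also prove that the factor $d\log T$ is optimal up to the square of its logarithm, even for static regret. The algorithm learns a substitute decision for each pair of comparators, and combines the substitutes through a potential in which sleeping experts interact in pairs.
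\end{abstract}

\section{Introduction}
In online convex optimization (OCO), a learner repeatedly picks a point $\w_t$ of a convex set $\Omega\subset\R^d$, and only afterwards sees the convex function $f_t$ by which that point is judged \citep{Zin03}. Its regret on a set of rounds $I$ is
\[
\Reg(I)=\sum_{t\in I}f_t(\w_t)-\min_{\w\in\Omega}\sum_{t\in I}f_t(\w).
\]
Static regret is the case $I=[T]$. In a changing environment one wants $\Reg(I)$ to be small for all intervals $I$ together, which is the goal of adaptive regret \citep{HS09,DGS15}.

How small the regret can be depends on the losses. \citet{ZWTZ19} showed that the learner need not be told their type. On each interval of length $\tau$, their algorithm UMA has regret $O(\sqrt{\tau\log T})$ for convex losses, $O(\frac d\alpha\log\tau\log T)$ for $\alpha$-exp-concave losses, and $O(\frac1\lambda\log\tau\log T)$ for $\lambda$-strongly convex losses. They call this dual adaptivity. Later work has added further cases, but the list is always fixed by the designer. Can a single algorithm exploit whatever makes the losses at hand easy, including properties that nobody has named? If so, at what price?

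To make the question precise, we compare with an \emph{informed learner}. It receives the functions $\{f_t\}_{t\in I}$ before the game, and is ignorant only of their order and of the stopping time. Let $\Opt(I)$ be its minimax regret. An informed learner may use any algorithm with any tuning. Hence $\Opt(I)$ is at most the minimax regret of every class that contains the losses, and at most every achievable bound in terms of small losses, variance or gradient norms. It can be far below anything expressible through classes. For example, let $I$ consist of strongly convex losses on $[0,1]$ together with the two losses $w$ and $1-w$. Every class containing these has minimax regret $\Omega(\sqrt\tau)$, whereas $\Opt(I)=O(\log\tau)$.

We determine the price of not being informed, up to lower-order factors. Our algorithm, Paired Exponential Weights (PEW), needs only $\Omega$, $T$ and the range of the losses. It guarantees
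\[
\Reg(I)=O\big(d\log T\cdot\Opt(I)+d^2\log^2T\big)\quad\text{for every interval }I\subseteq[T]
\]
(Theorem~\ref{thm:main}). No algorithm can reduce the factor $d\log T$ by more than $O(\log^2(d\log T))$ (Theorem~\ref{thm:lower}), and PEW has a randomized polynomial-time implementation (Theorem~\ref{thm:time}). Unlike UMA, it evaluates each loss at many points, and its bound always depends on $d$.

\section{Related work}
We discuss universality first for static regret and then for adaptive regret.

\subsection{Static regret}
Convex, exp-concave and strongly convex losses admit $O(\sqrt T)$, $O(\frac d\alpha\log T)$ and $O(\frac1\lambda\log T)$ regret, respectively \citep{Zin03,HAK07}. MetaGrad \citep{EK16} adapts to the first two types by running many learning rates, and Maler \citep{WLZ19} covers all three. Recent universal guarantees also account for gradient variation \citep{ZYYZ25} and for rounds that lack curvature \citep{KI24,Asg26}. Each of these results concerns a specific property of the losses.

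Other work treats regret bounds abstractly. \citet{FRS15} give conditions under which a prescribed data-dependent bound is achievable, by an algorithm that depends on the bound. \citet{BCKP20} combine $N$ given algorithms with monotone bounds at the cost of a factor $O(\log N)$. \citet{BBY24} compete on each sequence with the better of follow-the-leader and a worst-case bound. Our benchmark ranges over all algorithms, so it cannot be reached by combining a finite list. It is an online analogue of the order-oblivious instance optimality of \citet{ABC17} in computational geometry. To our knowledge, it has not been attained in OCO before, even in a fixed dimension.

\subsection{Adaptive regret}
\citet{HS09} obtain logarithmic adaptive regret for exp-concave losses. \citet{DGS15} and \citet{JOWW17} treat convex losses, the latter with the bound $O(\sqrt{\tau\log T})$. The closest work to ours is UMA \citep{ZWTZ19}, which extends the tilted exponentially weighted average (TEWA) of MetaGrad to sleeping experts. Interval guarantees are now also known for small losses \citep{ZLZ19}, composite losses \citep{ZYWJZ25} and gradient variation \citep{XWZZ26}. We keep the multiple learning rates and the sleeping experts of UMA, but use no surrogate that encodes a particular kind of curvature.

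\section{Main results}
We define the benchmark, solve a problem with only two comparators, and then build the full algorithm from that solution.

\subsection{Preliminaries}
\begin{ass}\label{ass}
The set $\Omega\subset\R^d$ is compact and convex with nonempty interior, $T\ge2$, and every $f_t:\Omega\to[0,1]$ is convex and continuous.
\end{ass}
Losses with gradients bounded by $G$ on a domain of diameter $D$ fit this range after a shift and a division by $GD$. Throughout, $\mu$ is the uniform probability measure on $\Omega$, $|\nu|$ is the total mass of a measure $\nu$, $(y)_+=\max\{y,0\}$, and
\[
K=1+d\ln T .
\]

\begin{definition}
Let $I\subseteq[T]$ and $U\subseteq\Omega$. In the informed game, the learner knows $\{f_t\}_{t\in I}$. In each step it picks a point of $\Omega$, the adversary names an unused index $t\in I$, and the learner pays $f_t$ at its point. The adversary may stop at any time. Let $\Opt(I;U)$ be the minimax regret against the best point of $U$ for the losses named. We write
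\[
\Opt(I)=\Opt(I;\Omega),\qquad \Opt_2(I)=\sup_{\u,\v\in\Omega}\Opt(I;\{\u,\v\}).
\]
\end{definition}
We have $0\le\Opt_2(I)\le\Opt(I)$, and neither quantity grows when $I$ shrinks. Randomization does not help an informed learner, because it can play its mean.

The next lemma is the usual volume argument for continuous exponential weights \citep{BK99,HAK07}.
\begin{lemma}\label{lem:vol}
If $F:\Omega\to[0,T]$ is convex and continuous, then $\int e^{-F}d\mu\ge e^{-\min F-K}$.
\end{lemma}

\subsubsection{Technical challenge}
Exponential weights with rate $\eta$ pays about $K/\eta$, plus $\eta$ times the cumulative variance of the losses under its weights. For curved losses, the mean of the weights does better than a random draw by enough to cancel the variance. For general losses, we will show that a small $\Opt_2$ still implies such a cancellation. However, it is obtained at some other point, which depends on losses not yet seen and must be learned.

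This point also depends on the weights, which change in every round. We therefore learn one point for each fixed \emph{pair} of comparators, since a variance is an average over pairs. Each pair then makes a bounded total error. This is not yet enough, because the weights may keep moving to pairs whose errors are still to come. Our remedy is to include the unspent error budget of every pair in the potential.

\subsection{A parameter-free substitute for two comparators}
Fix $\u,\v\in\Omega$ and a scale $\rho\ge1$. The full algorithm will run all scales in parallel. Define
\begin{equation}\label{eq:phi}
m_t=\frac{f_t(\u)+f_t(\v)}2,\qquad
\delta_t=\frac{f_t(\u)-f_t(\v)}2,\qquad
\phi_t(\x)=\Big(f_t(\x)-m_t+\frac{\delta_t^2}{4\rho}\Big)_+ .
\end{equation}
The function $\phi_t$ is convex, and it takes values in $[0,1]$ because $m_t\ge|\delta_t|$. A point with $\phi_t(\x)=0$ beats the average of the pair by a multiple of its variance. We call such a point a substitute, after the substitution functions of \citet{Vov98}. We learn one by exponential weights on $\phi_t$. For a set $J$ of past rounds, let
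\begin{equation}\label{eq:pair}
e_J=-\ln\int\exp\Big(-\frac14\sum_{s\in J}\phi_s\Big)d\mu,\qquad
\h_J=\int\x\,\exp\Big(e_J-\frac14\sum_{s\in J}\phi_s(\x)\Big)\mu(d\x).
\end{equation}

\begin{lemma}\label{lem:pair}
Under Assumption~\ref{ass}, the following hold for every $J\subseteq[T]$.

(a) For $t\notin J$, we have $\phi_t(\h_J)/5\le e_{J\cup\{t\}}-e_J\le1/4$.

(b) If $\rho\ge2\Opt_2(J)+1$, then $e_J\le\rho+K$.
\end{lemma}

\paragraph{Remark} Part (b) is the only place where the informed learner enters. Its existence alone forces $e_J$ to be small. The dimension is added to $\rho$ here and does not multiply it, which is why the final price is linear in $d$.

\subsection{An instance-optimal algorithm for the adaptive regret}
\subsubsection{Review of TEWA}
TEWA gives each expert a learning rate and a weight, and averages the predictions in proportion to the product of the two \citep{EK16}. With this choice, the total weight does not change to first order. The second-order change is removed by a quadratic term in each expert's loss, and that term later appears in the regret. We remove the second-order change by playing substitutes instead.

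\subsubsection{Our approach}
PEW has levels $k=0,\dots,L$, where $L=\lceil\log_4(3T)\rceil$, with parameters
\begin{equation}\label{eq:par}
\rho_k=4^k,\qquad \eta_k=\frac{2^{-10}}{\sqrt{\rho_k(\rho_k+K)}},\qquad
\theta_k=\frac12\sqrt{\frac{\rho_k}{\rho_k+K}} .
\end{equation}
Note that $\eta_0\le2^{-10}$, $\eta_{k+1}\le\eta_k/2$ and $\theta_k\le1/2$.

Level $k$ keeps a finite measure $\pi_k$ on $\Omega$ and the set $J_k$ of rounds since its last reset. Let $e_k(\u,\v)$ and $\h_k(\u,\v)$ be given by \eqref{eq:pair} with $\rho=\rho_k$ and $J=J_k$. The unspent budget, or \emph{reserve}, of a pair is
\[
r_k(\u,\v)=\Big(1-\frac{e_k(\u,\v)}{2(\rho_k+K)}\Big)_+\in[0,1].
\]
A point of level $k$ is paired with points of the same level and of slower levels, through the measures
\[
\Sigma_k=\sum_{j\ge k}\eta_j\pi_j,\qquad P_k=\frac{\Sigma_k}{|\Sigma_k|},\qquad
Q_k=\frac{\eta_k\pi_k\otimes\Sigma_k}{|\Sigma_0|}.
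\]
Our potential is
\begin{equation}\label{eq:pot}
\Phi=\sum_k\Big(|\pi_k|+\frac14R_k\Big),\qquad R_k=\iint r_k(\u,\v)\,\pi_k(d\u)\,P_k(d\v).
\end{equation}
With the reserves held fixed, its derivative with respect to the mass of $\pi_j$ at $\v$ is
\begin{equation}\label{eq:a}
a_j(\v)=1+\frac14\int r_j(\v,\cdot)\,dP_j+\frac14\sum_{k\le j}\frac{\eta_j}{|\Sigma_k|}\Big(\int r_k(\cdot,\v)\,d\pi_k-R_k\Big).
\end{equation}
The analogue of the TEWA weights is therefore $\sigma=\sum_j\eta_ja_j\pi_j$. PEW moves part of this measure from pairs to their substitutes, and plays
\begin{equation}\label{eq:w}
\w_t=\frac1{|\sigma|}\left[\int\u\,\sigma(d\u)+\sum_k\theta_k\iint\Big(\h_k(\u,\v)-\frac{\u+\v}2\Big)\,dQ_k\right].
\end{equation}
Algorithm~\ref{alg} gives the procedure. The mass added in Step 3 acts as a set of sleeping experts that wake up in round $t$, as in \citet{HW98} and \citet{ZWTZ19}. Step 4 restarts the substitutes of a level whose scale has proved too small.

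\begin{algorithm}[t]
\caption{Paired Exponential Weights (PEW)}\label{alg}
\begin{algorithmic}[1]
\STATE Set $\pi_k=0$ and $J_k=\emptyset$ for $k=0,\dots,L$
\FOR{$t=1$ {\bfseries to} $T$}
\STATE For every $k$, set $\pi_k\leftarrow\p_k+\mu$
\STATE For every $k$ such that some pair has $e_k(\u,\v)>\rho_k+K$, reset: $\pi_k\leftarrow\pi_k/2$, $J_k\leftarrow\emptyset$
\STATE Play $\w_t$ in \eqref{eq:w} and observe $f_t$
\STATE For every $k$, set $\pi_k(d\u)\leftarrow e^{\eta_k(f_t(\w_t)-f_t(\u))}\pi_k(d\u)$ and $J_k\leftarrow J_k\cup\{t\}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:main}
Under Assumption~\ref{ass}, PEW plays in $\Omega$ and has the following property. If an interval $I\subseteq[T]$ can be split into $n$ subintervals $J$ that each satisfy $\Opt_2(J)\le\rho$, where $\rho\ge1$, then
\begin{equation}\label{eq:main}
\Reg(I)\le2^{16}\,(K+n)\sqrt{\rho(\rho+K)} .
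\end{equation}
In particular, $\Reg(I)=O\big(K\Opt(I)+K^2\big)$ on every interval.
\end{thm}

\begin{cor}\label{cor}
Let $B$ map finite multisets of losses to $[0,\infty]$ and be nondecreasing under inclusion. Suppose that some online algorithm has static regret at most $B$ on every sequence of at most $T$ losses. Then PEW, which knows neither $B$ nor that algorithm, satisfies $\Reg(I)=O\big(K\,B(\{f_t\}_{t\in I})+K^2\big)$ on every interval.
\end{cor}
Indeed, the informed learner can run that algorithm, so $\Opt(I)\le B(\{f_t\}_{t\in I})$.

\paragraph{Remark} First, the corollary covers uncountably many bounds at once. One choice of $B$ is the minimax regret of an arbitrary loss class plus the number of losses outside that class. Others are the small-loss and AdaGrad-type bounds in every norm. Another is the $O(\gamma^{-1}\log\tau)$ bound for linear losses on a Euclidean ball whose gradients have inner product at least $\gamma$ with some unit vector \citep{HLGS17}, where the losses have no curvature at all.

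Second, \eqref{eq:main} is often stronger than the corollary, because it involves only two comparators. For $\alpha$-exp-concave losses, $\Opt_2\le(\ln2)/\alpha$, and the regret is $O(\frac d\alpha\log T+K^2)$. For arbitrary losses, $\Opt_2(J)\le\sqrt{|J|}$, and $n=\lceil K\rceil$ gives $O(\sqrt{d\tau\log T})$ on intervals of length $\tau\ge K^3$.

\medskip
When $\Opt(I)\le\rho$ and $\rho\ge K$, Theorem~\ref{thm:main} gives regret $O(K\rho)$. This is nearly the best possible.

\begin{thm}\label{thm:lower}
There are absolute constants $c,C>0$ with the following property. Let $\Omega=[0,1]^d$ and $CK\le\rho\le T^{1/12}$. For every online algorithm, possibly randomized, there is a sequence of losses satisfying Assumption~\ref{ass} such that
\[
\Opt([T])\le\rho\qquad\text{and}\qquad\E\Reg([T])\ge\frac{cK\rho}{\ln^2K}.
\]
\end{thm}

Finally, the continuum of pairs need not be stored.
\begin{thm}\label{thm:time}
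Under Assumption~\ref{ass}, suppose that $\Omega$ lies between the balls of radii $1$ and $\Gamma$ about the origin, and that we have a membership oracle for $\Omega$ and value oracles for past losses. For any $\varepsilon\in(0,1)$, a randomized version of PEW runs in time $\mathrm{poly}(d,T,\Gamma,\log\frac1\varepsilon)$ and, with probability at least $1-\varepsilon$, satisfies Theorem~\ref{thm:main} with $2$ added to the bound.
\end{thm}

\section{Analysis}
We prove Theorem~\ref{thm:main} from two lemmas, then the lemmas, and then the other two theorems.

\subsection{Proof of Theorem~\ref{thm:main}}
Call a pair \emph{bad} at level $k$ if $e_k(\u,\v)>\rho_k+K+1$, and \emph{good} otherwise. The tolerance $\gamma$ below is needed only for Theorem~\ref{thm:time}.

\begin{lemma}\label{lem:pot}
Suppose that all $\pi_k$ are nonzero.

(a) We have $1/2\le a_j\le2$. Thus adding a measure of mass $s$ to one $\pi_j$ raises $\Phi$ by at least $s/2$ and at most $2s$. Moreover, $\w_t\in\Omega$.

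(b) Suppose that $\sum_kQ_k(\text{pairs bad at level }k)\le\gamma|\Sigma_0|$ and $-1\le\ell\le f_t(\w_t)-\gamma$. Then Step 6, with $\ell$ in place of $f_t(\w_t)$, does not increase $\Phi$.
\end{lemma}

By part (a), Step 3 raises $\Phi$ by at most $2(L+1)$. In the first round, \eqref{eq:pot} gives $\Phi\le2(L+1)$ directly. Now consider a reset of a level with mass $s$. Halving $\pi_k$ lowers $\Phi$ by at least $s/4$, and restoring the reserves then raises it by at most $s/8$. After Step 4 no pair is bad, so part (b) with $\gamma=0$ applies to Step 6. Since $L+1\le2T$, at all times
\begin{equation}\label{eq:mass}
|\pi_k|\le\Phi\le2T(L+1)\le4T^2\le e^{2K}.
\end{equation}

We may assume $\rho\le T$, as otherwise \eqref{eq:main} is trivial. Let $k$ be the first level with $\rho_k\ge2\rho+1$, so that $\rho_k\le12\rho$. This level is reset at most once in each of the $n$ subintervals. Indeed, at a second reset $J_k$ would lie inside the subinterval, and Lemma~\ref{lem:pair}(b) would give $e_k\le\rho_k+K$ for all pairs.

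Consider the mass added to $\pi_k$ in the first round of $I$. At the end of $I$, it alone gives
\[
|\pi_k|\ge2^{-n}\int\exp\Big(\eta_k\sum_{t\in I}\big(f_t(\w_t)-f_t(\u)\big)\Big)\mu(d\u)\ge2^{-n}e^{\eta_k\Reg(I)-K},
\]
by Lemma~\ref{lem:vol}. Together with \eqref{eq:mass} and \eqref{eq:par},
\[
\Reg(I)\le\frac{3K+n}{\eta_k}\le12\cdot2^{10}(3K+n)\sqrt{\rho(\rho+K)},
\]
which implies \eqref{eq:main}. For the last claim, take $n=1$ and $\rho=\max\{1,\Opt(I)\}$.

\subsection{Proof of Lemma~\ref{lem:pair}}
Let $\nu$ be the probability measure in \eqref{eq:pair} whose mean is $\h_J$. Then $e_{J\cup\{t\}}-e_J=-\ln\int e^{-\phi_t/4}d\nu$. This is at most $1/4$. Since $e^{-y/4}\le1-y/5$ on $[0,1]$, it is at least $\frac15\int\phi_t\,d\nu\ge\frac15\phi_t(\h_J)$. This proves (a).

For (b), let $V=\Opt(J;\{\u,\v\})$, so that $\rho\ge2V+1$. Let $A$ be an informed learner that attains $V$. It exists by compactness and backward induction. Put $\psi_t=f_t-m_t+\delta_t^2/(4\rho)$, so that $\phi_t=(\psi_t)_+$.

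\paragraph{Step 1: an informed learner can keep $\sum_t\psi_t$ small.}
We combine $A$ with the bet used in pathwise proofs of the Burkholder--Davis--Gundy inequalities \citep{BS15}. The play proceeds in stages, and $A$ is restarted at the beginning of each. Let $X$ be the sum of the $\delta_t$ revealed so far in the current stage. The stage ends as soon as $|X|\ge\rho$. When $A$ proposes $\x'$, we play
\[
\x=\frac12\x'+\frac12\Big(\frac{1+X/\rho}2\u+\frac{1-X/\rho}2\v\Big)\in\Omega .
\]
If the next index is $t$, convexity gives
\[
f_t(\x)-m_t\le\frac12\big(f_t(\x')-m_t\big)+\frac{X\delta_t}{2\rho}.
\]
Sum this over an initial part of a stage, and let $X$ now denote the final value. The terms $f_t(\x')-m_t$ sum to at most $V-|X|$, by the guarantee of $A$ against the better of $\u$ and $\v$. The products of the running sum with $\delta_t$ add up to $(X^2-\sum\delta_t^2)/2$. Hence the total of $\psi_t$ at our points is at most
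\[
\frac12\Big(V-|X|+\frac{X^2}{2\rho}\Big).
\]
Since $|X|\le\rho+1/2\le2\rho$, this is always at most $V/2$. At the end of a stage, $|X|-X^2/(2\rho)\ge\rho/2-1/(8\rho)\ge V$, so it is at most $0$. Thus our total $\psi$-loss is at most $V/2$, for every order and stopping time.

\paragraph{Step 2: one point works for a random half of the losses.}
For $S\subseteq J$, let $W(S)$ be the value of the informed game on $S$ in which the learner pays its total $\psi$-loss. Then $W(\emptyset)=0$, $W$ is nondecreasing under inclusion, and $W(J)\le V/2$ by Step 1. The optimal first move $\x_S$ satisfies $\psi_t(\x_S)\le W(S)-W(S\setminus\{t\})$ for every $t\in S$. The right side is nonnegative, so it also bounds $\phi_t(\x_S)$. Therefore
\begin{equation}\label{eq:H}
H(S):=\min_{\x\in\Omega}\sum_{t\in S}\phi_t(\x)\le\sum_{t\in S}\big(W(S)-W(S\setminus\{t\})\big).
\end{equation}
Let $S_q$ contain each element of $J$ independently with probability $q$. Differentiating the polynomial $\E W(S_q)$ gives the Margulis--Russo identity
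\[
q\frac{d}{dq}\E W(S_q)=\E\sum_{t\in S_q}\big(W(S_q)-W(S_q\setminus\{t\})\big).
\]
Since $H$ is nondecreasing, \eqref{eq:H} yields $\frac d{dq}\E W(S_q)\ge\E H(S_{1/2})$ for $q\in[1/2,1]$. Integrating over this range gives $\E H(S_{1/2})\le2W(J)\le V$.

\paragraph{Step 3: from a random half to all losses.}
We have $(1+e^{-y})/2\le e^{-y/4}$ on $[0,1]$. By independence, Lemma~\ref{lem:vol} and Jensen's inequality,
\[
e^{-e_J}\ge\int\prod_{t\in J}\frac{1+e^{-\phi_t}}2\,d\mu
=\E\int\exp\Big(-\sum_{t\in S_{1/2}}\phi_t\Big)d\mu
\ge\E\,e^{-H(S_{1/2})-K}\ge e^{-V-K}.
\]
Since $V\le\rho$, this proves (b).

\subsection{Proof of Lemma~\ref{lem:pot}}
Because $|\Sigma_k|\ge\eta_k|\pi_k|$ and the rates decrease geometrically,
\begin{equation}\label{eq:geo}
\sum_{k\le j}\frac{\eta_j|\pi_k|}{|\Sigma_k|}\le\sum_{k\le j}\frac{\eta_j}{\eta_k}\le2 .
\end{equation}
The last bracket in \eqref{eq:a} has absolute value at most $|\pi_k|$. Hence $1/2\le a_j\le2$, and
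\begin{equation}\label{eq:sig}
\tfrac12\Sigma_0\le\sigma\le2\Sigma_0 .
\end{equation}
The claim about adding mass follows by integrating the derivative along a segment.

Each marginal of $\sum_kQ_k$ is at most $\Sigma_0$, and $\theta_k\le1/2$. So the measure that \eqref{eq:w} removes from $\sigma$ is at most $\Sigma_0/2\le\sigma$, and an equal mass is placed on the substitutes. Thus $\w_t$ is the mean of a probability measure on $\Omega$, which completes (a).

For (b), write $f=f_t$, and let $\phi_{t,k}$ be \eqref{eq:phi} with $\rho=\rho_k$. In the state before the update, define
\[
\bar\ell=\frac1{|\sigma|}\int f\,d\sigma,\qquad
\mathcal G=\sum_k\eta_k\iint\delta_t^2\,dQ_k,\qquad
\mathcal N=\sum_k\theta_k\iint_{\rm good}\phi_{t,k}(\h_k)\,dQ_k .
\]
Here $\mathcal G$ measures the gain from the substitutes and $\mathcal N$ their error. Put $y=|\sigma|(\ell-\bar\ell)$.

\paragraph{Step 1: the loss of PEW.}
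By Jensen's inequality for the probability measure just described,
\[
|\sigma|\big(f(\w_t)-\bar\ell\big)\le\sum_k\theta_k\iint\big(f(\h_k)-m_t\big)\,dQ_k .
\]
We have $f(\h_k)-m_t\le\phi_{t,k}(\h_k)-\delta_t^2/(4\rho_k)$ and $\theta_k/(4\rho_k)=128\eta_k$. The errors of bad pairs contribute at most $\gamma|\Sigma_0|/2\le\gamma|\sigma|$. Therefore
\begin{equation}\label{eq:y}
y\le-128\,\mathcal G+\mathcal N .
\end{equation}

\paragraph{Step 2: updating the weights.}
Keep the reserves fixed, and let $z=\ell-f$, so that $|z|\le2$. Let $\Phi(s)$ be the potential of the measures $e^{s\eta_kz}\pi_k$, for $s\in[0,1]$. By \eqref{eq:a}, $\Phi'(0)=\int z\,d\sigma=y$.

To bound $\Phi''(s)$, evaluate all measures at $s$, and put $M_k(s)=\eta_k^2\int z^2d\pi_k$. Regard $P_k$ as the law of a level $j\ge k$ together with a point $\v$, and let $\zeta=\eta_jz(\v)$. The log-density of $\pi_k\otimes P_k$ has first derivative $\eta_kz(\u)+\zeta-\E\zeta$ and second derivative $-\mathrm{Var}\,\zeta$. Since $0\le r_k\le1$,
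\[
R_k''\le\iint\big(\eta_kz(\u)+\zeta-\E\zeta\big)^2d\pi_k\,dP_k
\le M_k+|\pi_k|\,\E\zeta^2=M_k+\sum_{j\ge k}\frac{\eta_j|\pi_k|}{|\Sigma_k|}M_j .
\]
By \eqref{eq:geo}, $\Phi''(s)\le\frac74\sum_kM_k(s)\le\frac74e^{2\eta_0}\sum_kM_k(0)\le2\sum_kM_k(0)$. Taylor's theorem gives
\begin{equation}\label{eq:taylor}
\Phi(1)-\Phi(0)\le y+\sum_kM_k(0).
\end{equation}

We return to the measures at $s=0$. By \eqref{eq:sig}, $\sigma/|\sigma|\le4P_0$, so Jensen's inequality gives $(f(\u)-\bar\ell)^2\le16\int\delta_t^2\,P_0(d\v)$. Hence
\[
\sum_k\eta_k^2\int(f-\bar\ell)^2d\pi_k\le\frac{16}{|\Sigma_0|}\sum_{k,j}\eta_k\iint\delta_t^2\,d(\eta_k\pi_k)\,d(\eta_j\pi_j)\le32\,\mathcal G .
\]
In the last step, the terms with $j\ge k$ sum to exactly $16\,\mathcal G$. The terms with $j<k$ sum to at most $16\,\mathcal G$, by symmetry and $\eta_k\le\eta_j$. Using $|\ell-\bar\ell|\le2$ and $|\Sigma_0|\le2|\sigma|$, we get
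\[
\sum_kM_k(0)\le64\,\mathcal G+2\eta_0|\Sigma_0|(\ell-\bar\ell)^2\le64\,\mathcal G+|y|/2 .
\]
The map $y\mapsto y+|y|/2$ is increasing and subadditive, so \eqref{eq:y} gives $y+|y|/2\le-64\,\mathcal G+\frac32\mathcal N$. By \eqref{eq:taylor}, updating the weights raises $\Phi$ by at most $\frac32\mathcal N$.

\paragraph{Step 3: updating the reserves.}
Now add $t$ to every $J_k$. By Lemma~\ref{lem:pair}(a), no reserve increases. For a good pair, the new value of $e_k$ is at most $\rho_k+K+5/4\le2(\rho_k+K)$, so its reserve falls by at least $\phi_{t,k}(\h_k)/(10(\rho_k+K))$. The updated measure $\pi_k\otimes P_k$ is at least $e^{-6\eta_0}$ times the old one, and hence at least $Q_k/(2\eta_k)$. Since $\eta_k\theta_k(\rho_k+K)=2^{-11}$, the potential falls by at least
\[
\sum_k\frac{1}{80\,\eta_k(\rho_k+K)}\iint_{\rm good}\phi_{t,k}(\h_k)\,dQ_k=\frac{2^{11}}{80}\mathcal N\ge\frac32\mathcal N .
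\]
This cancels the increase in Step 2.

\subsection{Proof of Theorem~\ref{thm:lower}}
We run many fair random walks in turn, and let later losses penalize the losing side of each. An ordinary learner pays for every walk. An informed learner can read the winners off the penalties.

\paragraph{Construction.}
Let $S=\lfloor\ln T/(4\ln(4K))\rfloor$, $M=dS$ and $B=4M$. For $C\ge4$, the hypothesis gives $S\ge1$, $M\le K$ and $M=\Omega(K/\ln K)$. An integer $n\ge3M$ will be chosen below.

There are $M$ phases. Phase $j=sd+i$, where $0\le s<S$ and $1\le i\le d$, acts on coordinate $i$ at scale $\lambda_j=B^{-s}$ and lasts $n_j=n^2/\lambda_j^2$ rounds. It has a box $\mathcal C_j$ whose $i$-th side has length $\lambda_j$ and midpoint $c_j$, starting with $\mathcal C_1=[0,1]^d$. Its losses are
\[
g_t(\x)=\xi_t(x_i-c_j)+2\,\mathrm{dist}_1(\x,\mathcal C_j),
\]
where the $\xi_t$ are independent uniform signs and $\mathrm{dist}_1$ is the $\ell_1$ distance. To obtain $\mathcal C_{j+1}$, shrink side $i$ to a piece of length $\lambda_j/B$ at an end that minimizes $x_i\sum_{t\in\text{phase }j}\xi_t$. If $s=S-1$, shrink it to that endpoint. The last box is then a single point $\u$. We use $f_t=(g_t+1)/(4d)\in[0,1]$ and pad the sequence with zero losses. Until the last step, regret is measured with the $g_t$.

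\paragraph{Any online algorithm.}
Its expected loss is nonnegative in each round. In phase $j$, the point $\u$ lies in $\mathcal C_j$ and has total loss at most $-\frac14\lambda_j|\sum_t\xi_t|$. Khintchine's inequality gives $\E|\sum_t\xi_t|\ge\sqrt{n_j/2}$. So for some fixed choice of signs, the expected regret is at least $Mn/6$.

\paragraph{The informed learner.}
Fix the signs. Call the part of side $i$ removed after phase $j$ \emph{segment $j$}, and let $\lambda_j'\le\lambda_j$ be its length. The segments of coordinate $i$ tile $[0,1]$ on the two sides of $u_i$. Each $g_t$ is a sum of convex functions of single coordinates, which are affine on every segment. Let $z_{t,j}$ be the increase of the relevant summand across segment $j$, moving away from $u_i$. If round $t$ belongs to phase $j'$, then
\begin{itemize}
\item $\lambda_j'\le z_{t,j}\le3\lambda_j'$ if $j'>j$;
\item $|z_{t,j}|=\lambda_j'$ if $j'\le j$ and the two phases act on the same coordinate;
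\item $z_{t,j}=0$ otherwise.
\end{itemize}

For $\mathbf p\in[0,1]^M$, let $\x(\mathbf p)\in\Omega$ be obtained from $\u$ by moving $p_j\lambda_j'$ in the direction of segment $j$, for every $j$. Then
\[
g_t(\x(\mathbf p))-g_t(\u)\le\sum_jp_jz_{t,j}.
\]
For moves on one side of $u_i$, this holds because slopes increase outwards. The two sides combine because a convex function $\varphi$ satisfies $\varphi(u+a-b)+\varphi(u)\le\varphi(u+a)+\varphi(u-b)$ for $a,b\ge0$. Conversely, every $\x\in\Omega$ has some $\mathbf p$ with $g_t(\x)-g_t(\u)=\sum_jp_jz_{t,j}$ for all $t$. So the regret is at most the sum of the regrets in $M$ linear problems on $[0,1]$. For each of them we use the following standard type of bound.

\begin{lemma}\label{lem:1d}
Given $h>0$ and losses $|z_t|\le h$, there is an online rule $p_t\in[0,1]$ such that at all times, with $Z=(\sum_tz_t^2)^{1/2}$,
\[
\sum_tp_tz_t\le4h,\qquad\sum_t(p_t-1)z_t=O\big((h+Z)\ln(2+Z/h)\big).
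\]
\end{lemma}

Take $h=n/M\ge3$. Suppose the adversary shows $\nu_j$ losses of phase $j$, for each $j$, in any order. Let $N_j=\sum_{j'>j}\nu_{j'}$, and let $Z_j$ be the value of $Z$ in problem $j$. Call $j$ \emph{profitable} if $\sum_tz_{t,j}<0$. The other problems contribute at most $4Mh=4n$ to the regret.

Earlier phases on the same coordinate as $j$ have at most $b_j=2n_j/B^2$ rounds in total. A profitable $j$ therefore satisfies
\[
N_j\le\nu_j+b_j,\qquad Z_j^2\le\lambda_j^2(\nu_j+b_j+9N_j)\le10\lambda_j^2(\nu_j+b_j)\le20n^2 .
\]
If $\nu_j\le b_j$, then $Z_j\le\sqrt{40}\,n/B$, and these $Z_j$ sum to $O(n)$. List the remaining profitable indices as $j_1<j_2<\cdots$. Each has $N_j\le2\nu_j$, and hence $N_j\le\frac23N_{j-1}$ and $N_{j-1}\le3\nu_j$. It follows that
\[
\nu_{j_r}\le N_{j_r-1}\le(2/3)^{r-1}N_{j_1-1}\le3(2/3)^{r-1}n_{j_1}.
\]
Since $\lambda_{j_r}\le\lambda_{j_1}$, we get $Z_{j_r}^2\le60(2/3)^{r-1}n^2$, and these $Z_j$ also sum to $O(n)$. By Lemma~\ref{lem:1d}, the informed regret is at most $C_0n\ln(2M)$ for an absolute constant $C_0\ge4$.

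\paragraph{Choice of $n$.}
Take $C=C_0$ and $n=\lfloor\rho d/(C_0\ln(2M))\rfloor$. Since $S\ln(2M)\le K/4$ and $\rho\ge C_0K$, we have $n\ge3M$. The number of rounds is at most $dn^2B^{2S}\le d^3\rho^2\sqrt T\le\rho^5\sqrt T\le T$. After division by $4d$, we have $\Opt([T])\le\rho$, while the algorithm has expected regret at least $Mn/(24d)=\Omega(K\rho/\ln^2K)$.

\subsection{Proof of Theorem~\ref{thm:time}}
We use the following consequence of \citet{LV06}. Given a value oracle for a convex $F:\Omega\to[0,T]$, one can sample from the density proportional to $e^{-F}$ within total variation $\beta$, and estimate $\int e^{-F}d\mu$ within relative error $\beta$ with probability $1-\varepsilon'$, in time $\mathrm{poly}(d,T,\Gamma,1/\beta,\log\frac1{\varepsilon'})$.

Each $\pi_k$ is a combination of at most $T$ measures of this form, with known coefficients. For a given pair, $e^{-e_k}$ and $\h_k$ are the mass and the mean of one more. So we can estimate $|\pi_k|$, $e_k$ and $\h_k$, and sample from the normalizations of $\pi_k$, $\Sigma_k$ and $Q_k$, to any inverse polynomial accuracy. Let $\gamma=1/T$, and change Algorithm~\ref{alg} as follows.

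In Step 4, draw polynomially many pairs from each normalized $Q_k$ and estimate their $e_k$ within $1/2$. Reset level $k$ if an estimate exceeds $\rho_k+K+1/2$. Repeat until a pass makes no reset. This takes at most $L+2$ passes, because a reset makes $e_k$ zero. With high probability, a level is reset only if some pair has $e_k>\rho_k+K$, and in the end the bad pairs have mass at most $\gamma|Q_k|$ at each level. Since $\sum_k|Q_k|\le|\Sigma_0|$, the first hypothesis of Lemma~\ref{lem:pot}(b) holds.

In Step 5, divide the numerator and the denominator of \eqref{eq:w} by $|\Sigma_0|$, which puts the denominator in $[1/2,2]$. By \eqref{eq:a}, both are then sums of $O(L^2)$ expectations of functions bounded by $O(\Gamma)$, with coefficients that are ratios of masses and are at most $1$. Averaging polynomially many samples gives $\widehat\w_t$ with $\|\widehat\w_t-\w_t\|\le\gamma$. Play $\widetilde\w_t=\widehat\w_t/(1+\gamma)$. This is a convex combination of $\w_t$ and a point of the unit ball, with weight at most $\gamma$ on the latter. Hence $\widetilde\w_t\in\Omega$ and $f_t(\widetilde\w_t)\le f_t(\w_t)+\gamma$.

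In Step 6, use $\ell=f_t(\widetilde\w_t)-2\gamma$, which meets the second hypothesis. The state is determined exactly by these numbers, the reset times and the losses, so estimation errors do not accumulate. By a union bound, we can make all estimates succeed with probability $1-\varepsilon$. The proof of Theorem~\ref{thm:main} then applies, with $2\gamma T=2$ added to the regret.

\section{Conclusion and future work}
One algorithm can compete, on every interval, with a learner that knows the losses of that interval in advance. The multiplicative price is $d\log T$, up to logarithms of this quantity, and no curvature condition is involved.

Three questions remain. Our lower bound covers $\rho\ge CK$, and we do not know whether the bound $O(K^{3/2}\sqrt\rho)$ is optimal for smaller $\rho$. Our benchmark ignores order, so it does not capture gradient variation, and it would be interesting to compete with an informed learner that knows the order but not which rounds will be skipped. Finally, the running time of PEW is a large polynomial, and we do not know whether instance optimality is possible at a cost per round close to that of UMA.

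\appendix
\section{Additional Proofs}
The two arguments below are standard.

\subsection{Proof of Lemma~\ref{lem:vol}}
Let $\x^*$ minimize $F$. The set $(1-1/T)\x^*+\Omega/T$ lies in $\Omega$ and has $\mu$-measure $T^{-d}$. By convexity, $F\le\min F+1$ on it. Hence the integral is at least $T^{-d}e^{-\min F-1}$.

\subsection{Proof of Lemma~\ref{lem:1d}}
We use Prod \citep{CMS07} with a biased prior \citep{EKMW08} and doubling. Stage $r=0,1,\dots$ ends once its sum of $z_t^2$ reaches $4^rh^2$, so this sum never exceeds $2\cdot4^rh^2$. In stage $r$, let $\beta=2^{-r-1}/h$ and start from $\omega=4^{-r}$. Play $p_t=\omega/(1+\omega)$, and then multiply $\omega$ by $1-\beta z_t$.

Each round multiplies $1+\omega$ by $1-\beta p_tz_t$. So, with sums over the stage,
\[
\beta\sum_tp_tz_t\le4^{-r}-\ln(1+\omega).
\]
This gives $\sum_tp_tz_t\le2^{1-r}h$, and these bounds add up to at most $4h$. Since $\ln(1-y)\ge-y-y^2$ for $|y|\le1/2$, we also have $\ln\omega\ge-r\ln4-\beta\sum_tz_t-1/2$. Therefore $\sum_t(p_t-1)z_t\le(r+1)2^{r+2}h$. Stage $r\ge1$ is reached only if $Z\ge2^{r-1}h$, so summing over the stages proves the second bound.

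\end{document}
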